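\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathcal{P}(\T^d)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dk}{\mathbf{d}_1}
\newcommand{\inte}{\int_{\T^d}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{A short proof of the long time convergence\\ of the monotone master equation on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\tableofcontents
\bigskip

\begin{abstract}
We consider second order mean field games on the torus, without common noise, with monotone smoothing couplings and a uniformly convex Hamiltonian subject to a growth condition. Cardaliaguet and Porretta proved that the solution of the master equation, once its linear growth in time is removed, converges to a weak solution of the ergodic master equation. We give a short proof of this theorem. The proof yields an exponential rate, and the only regularity it asks of the couplings is that they and their space gradients be Lipschitz continuous. It rests on one stability estimate, obtained by integrating the Lasry--Lions inequality against an exponential weight. The same estimate gives the existence of the weak solution and its uniqueness up to constants. A variant gives the vanishing discount limit when the running cost is $C^1$ in the measure.
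\end{abstract}

Let $\T^d=\R^d/\mathbb Z^d$ and let $\Pk$ be the set of probability measures on $\T^d$. The equilibria of a mean field game (MFG) with horizon $T$ and initial distribution $m_0$ are described \cite{LL,HMC} by the system
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
-\partial_t u-\Delta u+H(x,Du)=F(x,m(t)) & \text{in }(0,T)\times\T^d,\\
\partial_t m-\Delta m-\dive(mH_p(x,Du))=0 & \text{in }(0,T)\times\T^d,\\
m(0)=m_0,\qquad u(T,\cdot)=G(\cdot,m(T)).
\end{array}\right.
\end{equation}
Throughout, $H$ is uniformly convex in $p$ and satisfies a growth condition, the couplings $F$ and $G$ are monotone, and $F$, $G$, $D_xF$, $D_xG$ are Lipschitz continuous. These are assumptions (H) and (FG) of Section~\ref{sec:prelim}.

Denote the solution by $(u^T,m^T)$. For a quadratic Hamiltonian and smooth couplings, Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP} showed that, away from the ends of the time interval, $(Du^T,m^T)$ is exponentially close to the pair $(D\bar u,\bar m)$ given by the ergodic system
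\begin{equation}\label{ergo}
\left\{\begin{array}{ll}
\bar\lambda-\Delta\bar u+H(x,D\bar u)=F(x,\bar m) & \text{in }\T^d,\\
-\Delta\bar m-\dive(\bar mH_p(x,D\bar u))=0 & \text{in }\T^d,\\
\bar m\in\Pk,\qquad \inte\bar u=0.
\end{array}\right.
\end{equation}
This is known as the turnpike property. It does not tell whether $u^T(0,\cdot)-\bar\lambda T$ has a limit. That question concerns the function
\begin{equation}\label{defU}
U(-T,x,m_0):=u^T(0,x).
\end{equation}
For smooth data, $U$ is the classical solution \cite{CDLL}, in $(-\infty,0)\times\T^d\times\Pk$, of the master equation
\begin{equation}\label{master}
\left\{\begin{array}{l}
\displaystyle -\partial_tU-\Delta_xU+H(x,D_xU)-\inte\dive_yD_mU(t,x,m,y)\,dm(y)\\
\displaystyle \qquad+\inte D_mU(t,x,m,y)\cdot H_p(y,D_xU(t,y,m))\,dm(y)=F(x,m),\\
U(0,x,m)=G(x,m).
\end{array}\right.
\end{equation}

The main theorem of Cardaliaguet and Porretta \cite[Theorem 5.1]{CP} states that $U(t,\cdot,\cdot)+\bar\lambda t$ converges uniformly as $t\to-\infty$, together with its space gradient, to a weak solution of the master cell problem
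\begin{equation}\label{cell}
\begin{array}{l}
\displaystyle \lambda-\Delta_x\chi+H(x,D_x\chi)-\inte\dive_yD_m\chi(x,m,y)\,dm(y)\\
\displaystyle \qquad+\inte D_m\chi(x,m,y)\cdot H_p(y,D_x\chi(y,m))\,dm(y)=F(x,m)
\end{array}
\end{equation}
with $\lambda=\bar\lambda$. Their proof obtains decay for the linearized system by a compactness argument and transfers it to \eqref{MFG} by a fixed point. It repeats this analysis for the discounted system in order to construct $\chi$, and then identifies the limit points of $U+\bar\lambda t$.

Parts of this program have since been simplified or extended. Cirant and Porretta \cite{CiP} prove the turnpike property and the convergence of $u^T-\bar\lambda(T-t)$ without the linearized system. They treat local couplings, with a fixed bounded initial density and a fixed terminal datum, and do not consider the master equation. Cardaliaguet, Maillet and Yan \cite{CMY} treat the master equation with a common noise and a quadratic Hamiltonian. They replace compactness by quantitative $L^2$ estimates, based on upper and lower bounds for the density, and reach $\chi$ through linearized and discounted systems as in \cite{CP}.

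The purpose of this paper is to give a short proof of the theorem of \cite{CP}. We show (Theorem~\ref{thm:main}) that, under (H) and (FG), for every weak solution $\chi$ of \eqref{cell} there is a constant $c$ such that
\[
\sup_{m\in\Pk}\big\|U(t,\cdot,m)+\bar\lambda t-\chi(\cdot,m)-c\big\|_{C^1}\le Ce^{-\gamma|t|}\qquad\forall t<0.
\]
Our assumptions are implied by those of \cite{CP}, where the convergence is obtained without a rate. The existence of $\chi$ and its uniqueness up to constants come out of the same argument (Theorem~\ref{thm:cell}). When $F$ is also $C^1$ in the measure, we recover the vanishing discount limit of \cite[Theorem 6.1]{CP} as well (Theorem~\ref{thm:disc}).

The proof has two steps. In the first we compare two arbitrary solutions of \eqref{MFG}, measuring $m_1-m_2$ in the Monge--Kantorovich distance and $u_1-u_2$ in the Lipschitz seminorm. Since these norms are dual, a single linear estimate controls both equations. Moreover, the source term for $m_1-m_2$ has size $\int|Du_1-Du_2|\,dm_2$, and the Lasry--Lions inequality controls this quantity directly, whatever the measure $m_2$. We integrate that inequality against a slowly varying weight and find that a change of the data at either end of $[0,T]$ has an exponentially small effect far from that end (Proposition~\ref{prop:stab}).

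In the second step we cut $[0,T]$ into an initial part, a middle part and a final part. Up to exponentially small errors, the contribution of the initial part to $u^T(0,\cdot)-\bar\lambda T$ depends only on $m_0$, that of the middle part is zero, and that of the final part is a constant which depends only on $G$ (Proposition~\ref{prop:split}). None of them depends on $T$, and the theorem follows. Thus the proof uses no linearized system, no derivative in $m$, no bound on densities, no discounted approximation and no extraction of subsequences.

Several ingredients are borrowed. The linear estimate is proved by the doubling of variables of Ishii and Lions \cite{IL}, in the form used in \cite{PP,Po}; it is the analytic counterpart of reflection coupling \cite{Eb}. The gradient bound is the semiconcavity argument of \cite{CLLP,CP}. The closest precedent for our first step is the turnpike proof of Ersland, Jakobsen and Porretta \cite{EJP} for fractional diffusions, which combines monotonicity with Duhamel estimates in weighted total variation and oscillation norms. Lipschitz and Wasserstein estimates are paired in \cite{CCDE}, with a smallness condition in place of monotonicity. Inserting an exponential weight and absorbing the error is a device used in optimal control by Gr\"une, Schaller and Schiela \cite{GSS}; two-sided weights also appear in \cite{TZ} for displacement monotone games. Finally, solutions with different horizons are already compared by aligning their terminal times in \cite[Proposition 2.7]{CP}, for $m_0=\bar m$. Our contribution is the short derivation of Proposition~\ref{prop:stab} and the observation that the whole theorem follows from it.

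Section~\ref{sec:prelim} contains the assumptions and two applications of the maximum principle. The two steps above are carried out in Section~\ref{sec:exp}. We deduce the solvability of \eqref{cell} in Section~\ref{sec:cell} and the main theorem in Section~\ref{sec:long}. Section~\ref{sec:disc}, on which nothing else depends, treats the discounted problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting and preliminary estimates}\label{sec:prelim}

\subsection{Notation and assumptions}

Functions on $\T^d$ are identified with periodic functions on $\R^d$. We write $\av\xi=\inte\xi\,dx$ and $\|\xi\|_{C^1}=\|\xi\|_\infty+\|D\xi\|_\infty$, so that
\begin{equation}\label{C1}
\|\xi\|_{C^1}\le|\av\xi|+(1+\sqrt d)\,\|D\xi\|_\infty .
\end{equation}
The Monge--Kantorovich distance on $\Pk$ is
\[
\dk(m,m')=\sup\Big\{\inte\xi\,d(m-m')\ :\ \xi\in C^\infty(\T^d),\ \|D\xi\|_\infty\le1\Big\}.
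\]
It is bounded by $\sqrt d$. A map $G:\T^d\times\Pk\to\R$ is \emph{monotone} if
\[
\inte\big(G(x,m)-G(x,m')\big)\,d(m-m')(x)\ge0\qquad\forall m,m'\in\Pk .
\]
Let $\A_L$ be the set of monotone maps $G$ such that $G$ and $D_xG$ are $L$-Lipschitz continuous for the distance $|x-x'|+\dk(m,m')$, and let $\A=\bigcup_{L>0}\A_L$. Each $\A_L$ is complete for the norm
\[
\|G\|:=\sup_{m\in\Pk}\|G(\cdot,m)\|_{C^1}.
\]
A function of $x$ alone belongs to $\A$ as soon as its gradient is Lipschitz continuous.

\medskip
\noindent{\bf Assumptions.} We always assume the following.
\begin{itemize}
\item[(H)] $H\in C^2(\T^d\times\R^d)$ and, for some $C_H>0$ and $\sigma\in(0,1)$,
\[
C_H^{-1}I_d\le H_{pp}\le C_HI_d,\qquad |H_{xx}|\le C_H(1+|p|)^{1+\sigma},\qquad |H_{xp}|\le C_H(1+|p|)^{\sigma}.
\]
\item[(FG)] $F$ and $G$ belong to $\A$.
\end{itemize}
Condition (H) is part of the hypotheses of \cite{CP}. The couplings in \cite{CP} are monotone, and $D^2_{xx}F$, $D_y\frac{\delta F}{\delta m}$, $D_xD_y\frac{\delta F}{\delta m}$ are bounded, as are the same derivatives of $G$. Hence they satisfy (FG). Our constants may depend on $d$, $H$ and $F$ without mention. They never depend on the horizon or on the initial measures.

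A \emph{solution} of \eqref{MFG} is a pair $(u,m)$ with the following properties. The functions $u$ and $Du$ are continuous on $[0,T]\times\T^d$, and $u\in C^{1,2}([0,T)\times\T^d)$ satisfies the first equation pointwise. The flow $m$ belongs to $C^0([0,T],\Pk)$ and satisfies
\begin{equation}\label{FP}
\frac d{dt}\inte\psi(t)\,dm(t)=\inte\big(\partial_t\psi+\Delta\psi-H_p(x,Du)\cdot D\psi\big)\,dm(t)
\end{equation}
for test functions $\psi$ of class $C^{1,2}$. Finally, the initial and terminal conditions hold.

Apart from the classical solvability of parabolic equations \cite{LSU}, we take from the literature only the two existence results needed to state the theorem. Both are standard applications of Schauder's fixed point theorem; see \cite{LL,CPnotes}.
\begin{itemize}
\item For $T>0$, $m_0\in\Pk$ and $G\in\A$, system \eqref{MFG} has a solution.
\item System \eqref{ergo} has a solution with $\bar u\in C^2(\T^d)$, where $\bar m$ has a positive $C^1$ density. We fix one.
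\end{itemize}
Uniqueness for \eqref{MFG} is reproved below. We use \eqref{defU} as the definition of $U$. Under the hypotheses of \cite{CP}, this is the solution of \eqref{master} studied there.

\medskip
\noindent{\bf Normalization.} Replacing $F$ by $F-\bar\lambda$ changes $u^T$ into $u^T-\bar\lambda(T-t)$, $U$ into $U+\bar\lambda t$, and $\lambda$ into $\lambda-\bar\lambda$ in \eqref{cell}. We keep $\bar\lambda$ in the statements, but \emph{in all proofs we assume $\bar\lambda=0$}. Then $(\bar u,\bar m)$ is a time independent solution of \eqref{MFG}, with terminal cost $\bar u$.

\subsection{A linear estimate}

\begin{Lemma}\label{lem:lin}
For every $K>0$ there are $C,\omega>0$, depending only on $K$ and $d$, with the following property. Let $\psi\in C^0([0,T]\times\T^d)\cap C^{1,2}([0,T)\times\T^d)$, with $\psi(T)\in C^1(\T^d)$, satisfy
\[
-\partial_t\psi-\Delta\psi+V\cdot D\psi=f+g\qquad\text{in }[0,T)\times\T^d .
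\]
Assume that $|V|\le K$, that $g$ is bounded, and that $f(t,\cdot)$ is $\ell(t)$-Lipschitz continuous with $\ell\in C^0([0,T])$. Then, for all $t\in[0,T]$,
\[
\|D\psi(t)\|_\infty\le C\Big(e^{-\omega(T-t)}\|D\psi(T)\|_\infty+\int_t^Te^{-\omega(s-t)}\ell(s)\,ds+\|g\|_\infty\Big).
\]
\end{Lemma}

\begin{proof}
Set $\rho(r)=1-e^{-Kr}$, $\omega=K^2e^{-K\sqrt d}$ and $C_0=\sqrt d/\rho(\sqrt d)$. For $0\le r\le\sqrt d$ we have
\[
r\le C_0\rho(r),\qquad \rho(r)\le\min(1,Kr),\qquad 4\rho''(r)+2K\rho'(r)\le-2\omega .
\]
Fix $M>2\|g\|_\infty/\omega$ and let
\[
A(t)=M+C_0\Big(e^{-\omega(T-t)}\|D\psi(T)\|_\infty+\int_t^Te^{-\omega(s-t)}\ell(s)\,ds\Big),
\]
so that $A'\le\omega A-C_0\ell$. We claim that
\[
\psi(t,x)-\psi(t,y)-A(t)\rho(|x-y|)\le0\qquad\text{on }[0,T]\times\R^d\times\R^d .
\]
This gives $\|D\psi(t)\|_\infty\le KA(t)$, and the lemma follows by letting $M$ decrease to $2\|g\|_\infty/\omega$.

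Suppose that the claim fails. Since $\psi$ is periodic and $\rho$ is increasing, the left-hand side has a positive maximum at a point where $r:=|x-y|\le\sqrt d$. Necessarily $r>0$ and $t<T$. With $e=(x-y)/r$, at this point
\[
D\psi(t,x)=D\psi(t,y)=A\rho'(r)e,\qquad \Delta\psi(t,x)-\Delta\psi(t,y)\le4A\rho''(r).
\]
The last inequality is the sum of the second order conditions in the direction $(e,-e)$ and in the directions $(e_j,e_j)$, where $(e_j)$ is an orthonormal basis of $e^\perp$. The equation then gives
\[
\partial_t\psi(t,x)-\partial_t\psi(t,y)\ge-A(4\rho''+2K\rho')-\ell r-2\|g\|_\infty\ge2\omega A-\ell r-2\|g\|_\infty .
\]
On the other hand, maximality in time gives $\partial_t\psi(t,x)-\partial_t\psi(t,y)\le A'\rho(r)\le\omega A-\ell r$. Hence $\omega A\le2\|g\|_\infty$, which contradicts $A\ge M$.
\end{proof}

\subsection{Regularity of the value function}

The next lemma follows the semiconcavity argument of \cite{CLLP} and \cite[Lemma 1.5]{CP}, written with finite differences. The case $\delta>0$ is needed only in Section~\ref{sec:disc}.

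\begin{Lemma}\label{lem:reg}
For every $L>0$ there is $K>0$ with the following property. Let $T>0$, $\delta\in[0,1]$ and $m\in C^0([0,T],\Pk)$. Let $u$, with the regularity required above, solve
\[
-\partial_tu+\delta u-\Delta u+H(x,Du)=F(x,m(t)),
\]
and assume that $Du(T)$ is $L$-Lipschitz continuous. Then $u(t)$ and $Du(t)$ are $K$-Lipschitz continuous for all $t\in[0,T]$.
\end{Lemma}

\begin{proof}
Let $P=\|Du\|_\infty$. For $h\in\R^d$, the function $u(t,x+h)-u(t,x)$ solves an equation as in Lemma~\ref{lem:lin} with $|V|\le C(P)$, $f=0$ and $|g|\le C(P)|h|$. Therefore $Du(t)$ is Lipschitz continuous with a constant depending only on $P$ and $L$. It remains to bound $P$.

Let $\kappa$ be the smallest constant such that
\[
z(t,x,h):=u(t,x+h)+u(t,x-h)-2u(t,x)\le\kappa|h|^2\qquad\forall t,x,h.
\]
It is finite by what precedes. On each line parallel to a coordinate axis, $u(t)$ is $1$-periodic with second derivative at most $\kappa$, and so $P\le\sqrt d\,\kappa$. We may thus assume that $k:=\kappa/2>L$.

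The function $z-k|h|^2$ then has a positive maximum, at a point where $h\ne0$ and $t<T$. With $p=Du(t,x)$, the first order conditions in $x$ and $h$ give $Du(t,x\pm h)=p\pm kh$. At this point we also have $-\partial_tz+\delta z-\Delta_xz\ge0$. By the equation and the Lipschitz continuity of $D_xF$,
\[
H(x+h,p+kh)+H(x-h,p-kh)-2H(x,p)\le C|h|^2 .
\]
Since $|p+skh|\le P$ for $|s|\le1$, Taylor's formula and (H) bound the left-hand side from below by
\[
\big(C_H^{-1}k^2-2C_Hk(1+P)^\sigma-C_H(1+P)^{1+\sigma}\big)|h|^2 .
\]
As $P\le2\sqrt d\,k$, we obtain $k^2\le C(1+k)^{1+\sigma}$. This bounds $k$, and hence $P$, because $\sigma<1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential estimates for the finite horizon MFG system}\label{sec:exp}

\subsection{Comparison of two solutions}

For two solutions $(u_1,m_1)$ and $(u_2,m_2)$ on the same time interval, we set
\[
\D(t)=\dk(m_1(t),m_2(t))+\|Du_1(t)-Du_2(t)\|_\infty+\Big|\frac d{dt}\av{u_1(t)-u_2(t)}\Big| .
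\]

\begin{Proposition}\label{prop:stab}
For every $L>0$ there are $C,\gamma>0$ such that, for any $T>0$, any two solutions of \eqref{MFG} with terminal costs $G_1,G_2\in\A_L$ satisfy
\[
\D(t)\le C\Big(e^{-\gamma t}\,\dk(m_1(0),m_2(0))+e^{-\gamma(T-t)}\,\|D_xG_1-D_xG_2\|_\infty\Big)\qquad\forall t\in[0,T].
\]
\end{Proposition}

\begin{proof}
Let $v=u_1-u_2$, $\mu=m_1-m_2$, $\beta=\|D_xG_1-D_xG_2\|_\infty$ and
\begin{align*}
a(t)&=\dk(m_1(t),m_2(t)), & b(t)&=\|Dv(t)\|_\infty,\\
q(t)&=\inte|Dv(t)|\,dm_2(t), & \phi(t)&=\inte v(t)\,d\mu(t).
\end{align*}
These four functions are continuous on $[0,T]$. By Lemma~\ref{lem:reg}, $Du_1$ and $Du_2$ are bounded in terms of $L$. So is the vector field $V=\int_0^1H_p(x,Du_2+sDv)\,ds$ in the equation
\begin{equation}\label{eqv}
-\partial_tv-\Delta v+V\cdot Dv=F(x,m_1(t))-F(x,m_2(t)).
\end{equation}
Integrating \eqref{eqv} in space gives $|\frac d{dt}\av v|\le C(a+b)$. It is therefore enough to estimate $a+b$.

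\medskip
\emph{Step 1: three scalar inequalities.} The right-hand side of \eqref{eqv} is $Ca(t)$-Lipschitz continuous in $x$, and $b(T)\le La(T)+\beta$. By Lemma~\ref{lem:lin},
\begin{equation}\label{ineqb}
b(t)\le Ce^{-\omega(T-t)}\big(a(T)+\beta\big)+C\int_t^Te^{-\omega(s-t)}a(s)\,ds .
\end{equation}

Next fix $t<T$ and a smooth $\xi$ with $\|D\xi\|_\infty\le1$. The drift $H_p(x,Du_1)$ is H\"older continuous on $[0,t]\times\T^d$, so the problem
\[
-\partial_s\psi-\Delta\psi+H_p(x,Du_1)\cdot D\psi=0,\qquad\psi(t)=\xi,
\]
has a classical solution there. By Lemma~\ref{lem:lin}, $\|D\psi(s)\|_\infty\le Ce^{-\omega(t-s)}$. Using $\psi$ in \eqref{FP} for $m_1$ and for $m_2$, we find
\[
\inte\xi\,d\mu(t)=\inte\psi(0)\,d\mu(0)-\int_0^t\!\inte\big(H_p(x,Du_1)-H_p(x,Du_2)\big)\cdot D\psi\,dm_2(s)\,ds .
\]
We take the supremum over $\xi$ and obtain, for $t<T$ and by continuity for $t=T$,
\begin{equation}\label{ineqa}
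a(t)\le Ce^{-\omega t}a(0)+C\int_0^te^{-\omega(t-s)}q(s)\,ds .
\end{equation}

The third inequality is that of Lasry and Lions \cite{LL}. Let
\[
B(x,p,p')=H(x,p)-H(x,p')-H_p(x,p')\cdot(p-p')\ge\frac{|p-p'|^2}{2C_H}.
\]
Using $v$ in \eqref{FP} gives, for $t<T$,
\[
-\phi'=\inte B(x,Du_2,Du_1)\,dm_1+\inte B(x,Du_1,Du_2)\,dm_2+\inte\big(F(x,m_1)-F(x,m_2)\big)\,d\mu .
\]
The first and last terms are nonnegative. The second is at least $q^2/(2C_H)$, because $m_2(t)$ is a probability measure. Hence
\begin{equation}\label{ineqphi}
q^2\le-2C_H\,\phi',\qquad\text{with}\qquad|\phi|\le ab\quad\text{and}\quad\phi(T)\ge-\beta a(T).
\end{equation}
The bound on $|\phi|$ comes from the definition of $\dk$. For the bound on $\phi(T)$, write $v(T)$ as the sum of $G_1(\cdot,m_1(T))-G_1(\cdot,m_2(T))$ and $(G_1-G_2)(\cdot,m_2(T))$, and use the monotonicity of $G_1$.

\medskip
\emph{Step 2: the weight.} Fix $\tau\in[0,T]$ and let $w(t)=e^{-\gamma|t-\tau|}$, where $\gamma\in(0,\omega/2]$ will be chosen below. The constants in this step do not depend on $\gamma$ or $\tau$. Set
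\[
X=w(0)a(0)+w(T)\beta,\qquad N=\|wq\|_{L^2(0,T)},\qquad [f]=\|wf\|_{L^2(0,T)}+\|wf\|_{L^\infty(0,T)} .
\]
Since $w(t)\le e^{\omega|t-s|/2}w(s)$, inequalities \eqref{ineqa} and \eqref{ineqb} give
\begin{align*}
(wa)(t)&\le Ce^{-\omega t/2}X+C\int_0^te^{-\omega(t-s)/2}(wq)(s)\,ds,\\
(wb)(t)&\le Ce^{-\omega(T-t)/2}\big([a]+X\big)+C\int_t^Te^{-\omega(s-t)/2}(wa)(s)\,ds .
\end{align*}
Convolution with $e^{-\omega|t|/2}$ is bounded from $L^2$ to $L^2\cap L^\infty$. Applying this to the first line and then to the second, we get
\begin{equation}\label{young}
[a]+[b]\le C(X+N).
\end{equation}
Now multiply the first inequality of \eqref{ineqphi} by $w^2$ and integrate by parts. As $|(w^2)'|\le2\gamma w^2$,
\begin{equation}\label{energy}
\frac{N^2}{2C_H}\le w(0)^2\phi(0)-w(T)^2\phi(T)+2\gamma\int_0^Tw^2ab\,dt\le X\big([a]+[b]\big)+2\gamma\,[a]\,[b].
\end{equation}
By \eqref{young}, it follows that $N^2\le C_1X(X+N)+C_1\gamma(X+N)^2$ for some constant $C_1$. Choose $\gamma=\min\{\omega/2,1/(4C_1)\}$. The last term is then at most $(X^2+N^2)/2$, so that $N\le CX$ and
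\begin{equation}\label{final}
[a]+[b]\le CX .
\end{equation}
Since $w(\tau)=1$, we conclude that $a(\tau)+b(\tau)\le C\big(e^{-\gamma\tau}a(0)+e^{-\gamma(T-\tau)}\beta\big)$.
\end{proof}

If the two solutions have the same data, then $\D\equiv0$ and $u_1(T)=u_2(T)$, so they coincide. We may therefore define, for $G\in\A$,
\[
S_TG(x,m_0):=u(0,x)=U(-T,x,m_0),\qquad S_0G:=G,
\]
where $(u,m)$ is the solution of \eqref{MFG}. Restricting it to $[t,T]$ shows that
\begin{equation}\label{DPP}
u(t,\cdot)=S_{T-t}G(\cdot,m(t))\qquad\forall t\in[0,T].
\end{equation}

\begin{Corollary}\label{cor:semi}
For every $L>0$ there are $L'$ and $C$ such that, for all $T,T'\ge0$ and $G,G_1,G_2\in\A_L$,
\[
S_TG\in\A_{L'},\qquad\|S_TG_1-S_TG_2\|\le C\|G_1-G_2\|,\qquad S_{T+T'}G=S_T(S_{T'}G).
\]
\end{Corollary}

\begin{proof}
In the notation of the previous proof,
\[
|\av{v(0)}|\le|\av{v(T)}|+\int_0^T\D\,dt\le La(T)+\|G_1-G_2\|+\int_0^T\D\,dt .
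\]
Proposition~\ref{prop:stab} and \eqref{C1} thus give $\|v(0)\|_{C^1}\le C\big(a(0)+\|G_1-G_2\|\big)$. This proves the second assertion, and also that $S_TG$ and $D_xS_TG$ are Lipschitz continuous in $m$, uniformly in $T$. They are uniformly Lipschitz continuous in $x$ by Lemma~\ref{lem:reg}. When $G_1=G_2=G$, \eqref{ineqphi} gives $\phi(0)\ge\phi(T)\ge0$, so $S_TG$ is monotone. Finally, by \eqref{DPP}, the solution with horizon $T+T'$ restricts on $[0,T]$ to the solution with terminal cost $S_{T'}G$.
\end{proof}

\subsection{Separation of the initial and terminal data}

\begin{Proposition}\label{prop:split}
For every $G\in\A_L$ there is a map $S_\infty G\in\A$ such that
\[
\|S_TG-\bar\lambda T-S_\infty G\|\le Ce^{-\gamma T}\qquad\forall T>0,
\]
where $C,\gamma>0$ depend on $G$ only through $L$. Moreover, $S_\infty G_1-S_\infty G_2$ is constant on $\T^d\times\Pk$ for all $G_1,G_2\in\A$.
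\end{Proposition}

\begin{proof}
Recall that $\bar\lambda=0$. Fix $s>0$. On the interval $[0,2s]$, let $(u^-,m^-)$ be the solution with initial measure $m_0$ and terminal cost $0$, and let $(u^+,m^+)$ be the solution with initial measure $\bar m$ and terminal cost $G$. Define
\[
\Phi_s(x,m_0)=u^-(0,x)-\av{u^-(s)},\qquad c_s(G)=\av{u^+(s)} .
\]
The map $\Phi_s$ does not depend on $G$, and $c_s(G)$ is a number which does not depend on $m_0$. We claim that
\begin{equation}\label{split}
\|S_TG-\Phi_s-c_s(G)\|\le Ce^{-\gamma s}\qquad\forall T\ge2s .
\end{equation}

Let $(u,m)$ solve \eqref{MFG} and write
\[
u(0,\cdot)=\big(u(0,\cdot)-\av{u(s)}\big)+\big(\av{u(s)}-\av{u(T-s)}\big)+\av{u(T-s)} .
\]
We apply Proposition~\ref{prop:stab} once for each term. The terminal costs involved are $G$, $0$, $\bar u$ and $u(2s,\cdot)$. By Lemma~\ref{lem:reg}, they all belong to a class $\A_{L'}$ with $L'$ depending only on $L$.

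On $[0,2s]$, the solutions $(u,m)$ and $(u^-,m^-)$ have the same initial measure, so $\D(t)\le Ce^{-\gamma(2s-t)}$. By \eqref{C1},
\[
\big\|u(0,\cdot)-\av{u(s)}-\Phi_s(\cdot,m_0)\big\|_{C^1}\le C\D(0)+\int_0^s\D\,dt\le Ce^{-\gamma s}.
\]
On $[0,T]$, we compare $(u,m)$ with the stationary solution $(\bar u,\bar m)$ and get
\[
|\av{u(s)}-\av{u(T-s)}|\le C\int_s^{T-s}\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big)dt\le Ce^{-\gamma s}.
\]
On $[0,2s]$ again, the solutions $(u,m)(T-2s+\cdot)$ and $(u^+,m^+)$ have the same terminal cost $G$, so $\D(t)\le Ce^{-\gamma t}$ for this pair. Their terminal values differ by at most $L\D(2s)$, and therefore
\[
|\av{u(T-s)}-c_s(G)|\le L\D(2s)+\int_s^{2s}\D\,dt\le Ce^{-\gamma s}.
\]
Adding the three estimates proves \eqref{split}.

With $s=T/2$, \eqref{split} gives $\|S_TG-S_{T'}G\|\le2Ce^{-\gamma T/2}$ for all $T'\ge T$. Hence $S_TG$ converges at an exponential rate, and the limit $S_\infty G$ belongs to $\A$ by Corollary~\ref{cor:semi}. Letting $T\to\infty$ in \eqref{split} for $G_1$ and $G_2$, we see that $S_\infty G_1-S_\infty G_2$ is the uniform limit, as $s\to\infty$, of the constants $c_s(G_1)-c_s(G_2)$. It is therefore constant.
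\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The cell problem}\label{sec:cell}

We use the notion of solution introduced in \cite[Definition 4.1]{CP}.

\begin{Definition}\label{def:weak}
A pair $(\lambda,\chi)\in\R\times\A$ is a weak solution of \eqref{cell} if, for all $T>0$ and $m_0\in\Pk$, the solution $(u,m)$ of \eqref{MFG} with running cost $F-\lambda$ and terminal cost $\chi$ satisfies $u(0,\cdot)=\chi(\cdot,m_0)$. Equivalently,
\[
S_T\chi=\chi+\lambda T\qquad\forall T>0 .
\]
\end{Definition}

\begin{Theorem}\label{thm:cell}
Assume {\rm(H)} and $F\in\A$. Then \eqref{cell} has a weak solution $(\lambda,\chi)$ if and only if $\lambda=\bar\lambda$, and $\chi$ is unique up to an additive constant. Moreover, $\chi(\cdot,m)\in C^2(\T^d)$ for every $m$, and $\chi(\cdot,\bar m)-\bar u$ is constant.
\end{Theorem}

\begin{proof}
Take any $G\in\A$ and let $T'\to\infty$ in $S_{T+T'}G=S_T(S_{T'}G)$. By Corollary~\ref{cor:semi} and Proposition~\ref{prop:split}, we get $S_\infty G=S_T(S_\infty G)$. So $(0,S_\infty G)$ is a weak solution.

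Conversely, let $(\lambda,\chi)$ be a weak solution. Since $S_T\chi=\chi+\lambda T$ converges as $T\to\infty$, we have $\lambda=0$ and
\begin{equation}\label{fixed}
\chi=S_\infty\chi .
\end{equation}
By Proposition~\ref{prop:split}, two weak solutions differ by a constant. For the same reason $\chi-S_\infty\bar u$ is constant, and $S_\infty\bar u(\cdot,\bar m)=\bar u$ because $(\bar u,\bar m)$ is a stationary solution. Finally, $\chi(\cdot,m)=S_1\chi(\cdot,m)$ is the value at time $0$ of a $C^{1,2}$ function.
\end{proof}

Let $(u,m)$ be as in Definition~\ref{def:weak}. By \eqref{DPP}, $u(t,\cdot)=\chi(\cdot,m(t))$ for all $t\le T$. By uniqueness, $(u,m)$ is therefore independent of $T$ and is defined for all $t\ge0$. We call it the \emph{trajectory of $\chi$ issued from $m_0$}. Its second component solves the McKean--Vlasov equation
\begin{equation}\label{MKV}
\partial_tm-\Delta m-\dive\big(mH_p(x,D_x\chi(x,m(t)))\big)=0,\qquad m(0)=m_0,
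\end{equation}
which has only one solution since its drift is Lipschitz continuous. The trajectory issued from $\bar m$ is the stationary pair $(\chi(\cdot,\bar m),\bar m)$. Proposition~\ref{prop:stab} with $G_1=G_2=\chi$ then gives
\begin{equation}\label{relax}
\dk(m(t),\bar m)+\|Du(t)-D\bar u\|_\infty\le Ce^{-\gamma t}\qquad\forall t\ge0 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The long time limit}\label{sec:long}

The following two statements contain Theorem 5.1 and Corollary 5.2 of \cite{CP}.

\begin{Theorem}\label{thm:main}
Assume {\rm(H)} and {\rm(FG)}. Let $U$ be given by \eqref{defU} and let $(\bar\lambda,\chi)$ be a weak solution of \eqref{cell}. There are $c\in\R$ and $C,\gamma>0$ such that, for all $t<0$ and $(x,m)\in\T^d\times\Pk$,
\[
|U(t,x,m)+\bar\lambda t-\chi(x,m)-c|+|D_xU(t,x,m)-D_x\chi(x,m)|\le Ce^{-\gamma|t|}.
\]
The constants $C$ and $\gamma$ depend only on $d$, $H$, $F$ and the Lipschitz constants of $G$ and $D_xG$.
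\end{Theorem}

\begin{Corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $(u^T,m^T)$ solve \eqref{MFG} and let $m$ solve \eqref{MKV}. There are $C,\gamma>0$, independent of $T$ and $m_0$, such that for $0\le t<T$
\[
\big\|u^T(t,\cdot)-\bar\lambda(T-t)-\chi(\cdot,m(t))-c\big\|_{C^1}+\dk(m^T(t),m(t))\le Ce^{-\gamma(T-t)}.
\]
Moreover, for every $\eta\in(0,1)$, $u^T(\eta T,\cdot)-(1-\eta)\bar\lambda T$ converges uniformly to $\chi(\cdot,\bar m)+c$ as $T\to\infty$.
\end{Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:split}, $U(t,\cdot,\cdot)=S_{|t|}G$ satisfies $\|S_{|t|}G-S_\infty G\|\le Ce^{-\gamma|t|}$, and $c:=S_\infty G-S_\infty\chi$ is a constant. By \eqref{fixed}, $S_\infty G=\chi+c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The solution $(u^T,m^T)$ and the trajectory of $\chi$ issued from $m_0$ have the same initial measure. Proposition~\ref{prop:stab} thus gives the bound on $\dk(m^T(t),m(t))$. The bound on $u^T(t,\cdot)=U(t-T,\cdot,m^T(t))$ follows from Theorem~\ref{thm:main} and the Lipschitz continuity of $\chi$ and $D_x\chi$. For the last assertion, take $t=\eta T$ and use \eqref{relax}.
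\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The vanishing discount limit}\label{sec:disc}

For $\delta>0$, consider the system
\begin{equation}\label{disc}
\left\{\begin{array}{ll}
-\partial_tu+\delta u-\Delta u+H(x,Du)=F(x,m(t)) & \text{in }(0,\infty)\times\T^d,\\
\partial_tm-\Delta m-\dive(mH_p(x,Du))=0 & \text{in }(0,\infty)\times\T^d.
\end{array}\right.
\end{equation}
It is classical that it has a unique solution $(u^\delta,m^\delta)$ with $m^\delta(0)=m_0$ and $u^\delta$ bounded (see \cite{CPnotes}). As in \cite{CP}, the solution of the discounted master equation is $U^\delta(x,m_0):=u^\delta(0,x)$.

In this section we assume in addition that $F$ is $C^1$ in the measure. This means that there is a continuous function $\frac{\delta F}{\delta m}$ on $\T^d\times\Pk\times\T^d$ such that
\[
F(x,m')-F(x,m)=\int_0^1\frac{\delta F}{\delta m}\big(x,(1-s)m+sm'\big)(m'-m)\,ds,
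\]
where $\frac{\delta F}{\delta m}(x,m)(\mu)$ stands for $\inte\frac{\delta F}{\delta m}(x,m,y)\,d\mu(y)$. This too is part of the hypotheses of \cite{CP}. We denote by $W^k$ the space of elements of $W^{k,d+1}(\T^d)$ with zero mean.

\begin{Theorem}\label{thm:disc}
Assume {\rm(H)}, and that $F\in\A$ is $C^1$ in the measure. There is a unique $(\bar\theta,\bar v,\bar\mu)\in\R\times W^2\times W^1$ such that
\begin{equation}\label{linergo}
\left\{\begin{array}{l}
\displaystyle\bar u+\bar\theta-\Delta\bar v+H_p(x,D\bar u)\cdot D\bar v=\frac{\delta F}{\delta m}(x,\bar m)(\bar\mu),\\[2mm]
-\Delta\bar\mu-\dive\big(\bar\mu H_p(x,D\bar u)+\bar mH_{pp}(x,D\bar u)D\bar v\big)=0 .
\end{array}\right.
\end{equation}
If $\chi$ is the weak solution of \eqref{cell} with $\chi(\cdot,\bar m)=\bar u+\bar\theta$, then $\|U^\delta-\bar\lambda/\delta-\chi\|\to0$ as $\delta\to0^+$.
\end{Theorem}

Replacing $F$ by $F-\bar\lambda$ changes $U^\delta$ into $U^\delta-\bar\lambda/\delta$, so we still assume $\bar\lambda=0$ in the proofs.

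\subsection{Stationary solutions and stability}

The expansion in the next lemma is due to \cite{CP}. We derive it from the implicit function theorem.

\begin{Lemma}\label{lem:stat}
System \eqref{linergo} has a unique solution in $\R\times W^2\times W^1$. For small $\delta>0$, system \eqref{disc} has a time independent solution $(\bar u^\delta,\bar m^\delta)$ such that $\bar u^\delta-\bar\lambda/\delta\to\bar u+\bar\theta$ in $C^1(\T^d)$ as $\delta\to0^+$.
\end{Lemma}

\begin{proof}
For $\delta\in\R$ and $(\lambda,z,m)\in\R\times W^2\times(\bar m+W^1)$ close to $(0,\bar u,\bar m)$, set
\[
\Psi(\delta,\lambda,z,m)=\big(\lambda+\delta z-\Delta z+H(x,Dz)-F(x,m),\ -\Delta m-\dive(mH_p(x,Dz))\big).
\]
The space $W^2\times W^1$ embeds compactly in $C^1\times C^0$, and $\bar m>0$. Hence $m$ is a probability density, and $\Psi$ is a $C^1$ map with values in $L^{d+1}\times W^{-1}$. It vanishes at $(0,0,\bar u,\bar m)$. Let $\mathcal L$ be its differential in $(\lambda,z,m)$ at this point, so that \eqref{linergo} reads $\mathcal L(\bar\theta,\bar v,\bar\mu)=(-\bar u,0)$.

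The operator $\mathcal L$ is a compact perturbation of the isomorphism $(\theta,v,\mu)\mapsto(\theta-\Delta v,-\Delta\mu)$. It is therefore invertible if it is injective. Let $\mathcal L(\theta,v,\mu)=0$. Testing the first equation with $\mu$ and the second with $v$, and subtracting, we get
\[
\inte\bar mH_{pp}(x,D\bar u)Dv\cdot Dv\,dx+\inte\frac{\delta F}{\delta m}(x,\bar m)(\mu)\,\mu\,dx=0 .
\]
The second term is nonnegative, by the monotonicity of $F$ applied to $\bar m+\varepsilon\mu$ and $\bar m$ with $\varepsilon\to0$. Thus $v=0$. Now let $\xi$ be smooth, and let $\psi$ solve $-\partial_t\psi-\Delta\psi+H_p(x,D\bar u)\cdot D\psi=0$ with $\psi(T)=\xi$. The equation for $\mu$ gives $\inte\xi\mu=\inte\psi(0)\mu$. This tends to $0$ as $T\to\infty$ by Lemma~\ref{lem:lin}, since $\mu$ has zero mean. So $\mu=0$, and then $\theta=0$.

By the implicit function theorem, there is a $C^1$ curve $\delta\mapsto(\lambda_\delta,z_\delta,\bar m^\delta)$ through $(0,\bar u,\bar m)$ along which $\Psi=0$. Its derivative at $\delta=0$ solves \eqref{linergo}, so $\lambda_\delta/\delta\to\bar\theta$. Since $\Delta z_\delta$ is H\"older continuous, $z_\delta\in C^2(\T^d)$. We take $\bar u^\delta=z_\delta+\lambda_\delta/\delta$.
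\end{proof}

\begin{Lemma}\label{lem:stabdisc}
For every $K>0$ there are $\delta_0,\gamma,C>0$ with the following property. For $i=1,2$, let $(u_i,m_i)$ solve \eqref{disc} with discount $\delta_i\in[0,\delta_0]$, and assume that $\|Du_i\|_\infty\le K$. Then, for all $t\ge0$,
\[
\dk(m_1(t),m_2(t))+\|Du_1(t)-Du_2(t)\|_\infty\le C\big(e^{-\gamma t}\,\dk(m_1(0),m_2(0))+|\delta_1-\delta_2|\big).
\]
\end{Lemma}

\begin{proof}
We follow the proof of Proposition~\ref{prop:stab} on $[0,T]$ with $G_i=u_i(T,\cdot)$. Here $b(T)=\beta\le2K$ and the gradient bound is assumed, so the constants depend only on $K$. The right-hand side of \eqref{eqv} contains the additional term $\delta_2u_2-\delta_1u_1$, whose Lipschitz constant in $x$ is at most
\[
\ell(t):=\delta_0\,b(t)+K|\delta_1-\delta_2| .
\]
Consequently $a(s)$ becomes $a(s)+\ell(s)$ under the integral in \eqref{ineqb}, and the first inequality of \eqref{ineqphi} becomes $q^2\le2C_H(-\phi'+a\ell)$. Inequality \eqref{ineqa} is unchanged.

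Add $\|w\ell\|_{L^2(0,T)}$ to the definition of $X$. Then \eqref{young} still holds, and the right-hand side of \eqref{energy} increases by $\int_0^Tw^2a\ell\,dt\le X[a]$. So \eqref{final} holds, with $\gamma$ and $C$ independent of $\delta_0$. Since $\|w\|_{L^2}\le\gamma^{-1/2}$, it gives
\[
[a]+[b]\le C\big(e^{-\gamma\tau}a(0)+2Ke^{-\gamma(T-\tau)}+\delta_0[b]+K\gamma^{-1/2}|\delta_1-\delta_2|\big).
\]
We choose $\delta_0=1/(2C)$ to absorb the term in $[b]$, use $a(\tau)+b(\tau)\le[a]+[b]$, and let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:disc}}

We first bound $Du^\delta$ for $\delta\le1$. Let $u_T$ solve the first equation of \eqref{disc} on $[0,T]$, with the flow $m^\delta$ and with $u_T(T)=0$. By the maximum principle, $\|u^\delta(t)-u_T(t)\|_\infty\le e^{-\delta(T-t)}\|u^\delta\|_\infty$. Applying Lemma~\ref{lem:reg} to $u_T$ and letting $T\to\infty$, we find that $Du^\delta$ is bounded independently of $\delta$ and $m_0$.

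Let $(u,m)$ be the trajectory of $\chi$ issued from $m_0$. It solves \eqref{disc} with discount $0$. For small $\delta$, Lemma~\ref{lem:stabdisc} gives, for all $t\ge0$,
\begin{align}
\dk(m^\delta(t),m(t))+\|Du^\delta(t)-Du(t)\|_\infty&\le C\delta,\label{d1}\\
\dk(m^\delta(t),\bar m^\delta)+\|Du^\delta(t)-D\bar u^\delta\|_\infty&\le Ce^{-\gamma t}.\label{d2}
\end{align}
At $t=0$, \eqref{d1} shows that $D_xU^\delta\to D_x\chi$ uniformly. By \eqref{C1}, it remains to treat the averages. Let $R(z,\nu)=\inte(F(x,\nu)-H(x,Dz))\,dx$ and
\[
r^\delta(t)=R(u^\delta(t),m^\delta(t))-R(\bar u^\delta,\bar m^\delta),\qquad r(t)=R(u(t),m(t)).
\]
We have $R(\bar u,\bar m)=0$ and, by Lemma~\ref{lem:stat}, $R(\bar u^\delta,\bar m^\delta)=\delta\av{\bar u^\delta}=O(\delta)$. Hence \eqref{relax}, \eqref{d2} and \eqref{d1} imply
\[
|r(t)|+|r^\delta(t)|\le Ce^{-\gamma t},\qquad|r^\delta(t)-r(t)|\le C\delta .
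\]
We now integrate the equations for $e^{-\delta t}(u^\delta-\bar u^\delta)$ and for $u$ in space and time. Since $u^\delta$ is bounded and $u(t)\to\chi(\cdot,\bar m)$ as $t\to\infty$, we obtain
\[
\av{U^\delta(\cdot,m_0)-\bar u^\delta}=\int_0^\infty e^{-\delta t}r^\delta(t)\,dt,\qquad
\av{\chi(\cdot,m_0)-\chi(\cdot,\bar m)}=\int_0^\infty r(t)\,dt .
\]
The two integrals differ by at most
\[
C\int_0^\infty\big(\min\{\delta,e^{-\gamma t}\}+\delta te^{-\gamma t}\big)\,dt,
\]
which is independent of $m_0$ and tends to $0$ with $\delta$. Finally, $\bar u^\delta\to\bar u+\bar\theta=\chi(\cdot,\bar m)$ by Lemma~\ref{lem:stat}. Therefore $\av{U^\delta(\cdot,m_0)-\chi(\cdot,m_0)}\to0$ uniformly in $m_0$. \qed

\end{document}
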